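\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{On the speed limit for reliable reaction network implementations of ReLU neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

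\begin{abstract}
We ask how fast a deterministic mass-action system can evaluate a feed-forward ReLU neural network if it must reach the answer from every initial condition. Speed is the exponential rate $\lambda$ of convergence to the steady state, in units of the largest rate $L$ at which a molecule is consumed at steady state. Fix a box of positive inputs and a neural network with generic weights and biases that is not affine on the box. Let $\kappa$ be the largest number of nodes that are at their kinks simultaneously, disregarding inputs at which a whole layer is off. We prove that (i) every exponentially reliable system with $n$ dynamic species and reactions of bounded order that computes the output to within $\eps$ has $\lambda/L\le C\eps^{\kappa/n}$, and (ii) for large $n$, and with the output shifted to be positive, there are third-order systems with $\lambda/L\ge c\,\eps^{\kappa/(n-O(\log n))}$. The constants $c$ and $C$ do not depend on $\eps$. The optimal exponent is therefore asymptotic to $\kappa/n$, whatever the width and depth of the neural network. Behind (i) is a bound $O(L^n\eps^\kappa)$, valid at some input, on the product of all $n$ relaxation rates. We prove it by integrating a logarithmic form, supplied by mixed Hodge theory, over a torus of complex steady states. When no layer is ever off, the smoothed ReLU construction of Anderson, Joshi and Deshpande attains this bound.
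\end{abstract}

\section{Introduction}

Neural networks can now be built from molecules \cite{CQ,Okumura}, and there are several ways to translate one into chemical reactions \cite{AJD,Fan2,Moorman,Vasic}. Anderson, Joshi and Deshpande \cite{AJD} began a mathematical theory of such translations. They require an implementation to be \emph{reliable}: for each input, all initial conditions lead to one positive steady state, from which the answer is read. Such a system never has to be reset, which matters if it is to run inside a cell. Among the basic questions they pose is how long an implementation takes to converge.

Their construction uses one species per node and converges exponentially. It computes a smoothed version of the ReLU, and smoothing is what buys the convergence: reducing the error to $\eps$ reduces the rate of convergence to order $\eps$. Later work has designed arithmetic modules whose speed does not depend on the input \cite{AJ}, expressed the speed of a given module through its Jacobian \cite{FGHC}, estimated the finite-time error of particular neural network circuits \cite{Fan2}, and identified the functions that can be computed at locally stable steady states \cite{HF}. There is also a theory of time complexity for bounded systems started from a prescribed state \cite{CH}. These works do not tell us whether a cleverer reliable system could evaluate the same neural network much faster. Two questions remain.
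\begin{enumerate}
\item Among \emph{all} reliable mass-action systems of a given size, what is the best speed at which a given ReLU network can be evaluated to accuracy $\eps$?
\item Which feature of the neural network determines this speed?
\end{enumerate}
Multiplying all rate constants by ten makes any system ten times faster, so a unit of time is needed. We use the shortest mean lifetime $1/L$ of a molecule at steady state. No bound is placed on concentrations or rate constants as such.

Theorem \ref{thm:main} answers both questions for almost every choice of weights and biases, in the regime where $\eps\to0$ and the number $n$ of dynamic species is large but fixed. With reactions of bounded order, and outputs shifted to be positive, the best rate of convergence $\lambda$ satisfies
\[
c\,\eps^{\kappa/(n-O(\log n))}\ \le\ \lambda/L\ \le\ C\eps^{\kappa/n}.
\]
Here $\kappa\ge1$ is the \emph{kink number} of Definition \ref{def:kink}, which counts the nodes that can be at their kinks at the same input. Up to a logarithmic factor, the same exponents govern the time needed for all species to settle to a relative tolerance $\eps^K$, for any fixed $K>\kappa$.

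The upper bound allows feedback, and it does not require the hidden nodes to be represented by species. It follows from Theorem \ref{thm:det}: at some input, the product of the moduli of the eigenvalues of the Jacobian is $O(L^n\eps^\kappa)$. A designer can spread the factor $\eps^\kappa$ over many modes but cannot remove it. The main difficulty is to show that the costs of $\kappa$ kinks multiply, even when only a single output is observed. We do this by complexifying the steady-state equations. The kinks produce a small torus of complex steady states that is not a boundary, and Deligne's theory \cite{Deligne} provides a differential form whose integral over the torus cannot be small. This use of logarithmic forms is close to that of Brown and Dupont \cite{BD}. Estimating integrals over vanishing cycles is classical \cite{Malgrange}, and our comparison of the form with the Jacobian is related to the theorem of Lipman and Sathaye \cite{LS}.

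For the lower bound we use chains of slow amplifiers. It is well known that a cascade trades length for gain and speed \cite{CSD,HNR}. Our contribution is to show that $\kappa$ chains can be shared by all the nodes of a neural network of any size, while preserving reliability and convergence from infinity in finite time.

Two limitations should be noted. The constants depend on $n$, and those in the upper bound are not explicit. Also, if only the \emph{output} species are required to settle, we prove that the time is still polynomial in $1/\eps$, but with exponent $1/(3n)$ (Theorem \ref{thm:output}). We do not know the sharp exponent for that problem.

Throughout, $c$ and $C$ denote positive constants that may change from line to line and never depend on $\eps$. We write $\ReLU(\rho)=\max(\rho,0)$, and the distance to the empty set is $\infty$. A \emph{Nash function} is a function that is both real analytic and semialgebraic.

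Sections \ref{sec:RN} and \ref{sec:NN} introduce what we need about reaction networks and neural networks. Section \ref{sec:limit} states the main results and proves the speed limit. Section \ref{sec:construction} constructs the systems that approach it, and Section \ref{sec:examples} gives examples. The results from algebraic geometry that we cite are stated in Appendix \ref{appendix}.

\section{Reaction networks}\label{sec:RN}

Fix a compact box $D\subset\R^{c_0}_{>0}$ with nonempty interior. An input $d\in D$ lists the concentrations of $c_0$ \emph{enzymatic} species, meaning species whose amounts no reaction changes. Any other enzymatic species are absorbed into the rate constants. The remaining species $X_1,\dots,X_n$ are \emph{dynamic}. Under mass-action kinetics their concentrations satisfy
\begin{equation}\label{eq:MA}
\dot x=F(d,x)=\sum_r v_r(d,x)\,\zeta_r .
\end{equation}
Here $\zeta_r\in\mathbb Z^n$ is the net change caused by reaction $r$, and $v_r$ is a positive rate constant times the monomial in $(d,x)$ given by the reactants of $r$. The system has \emph{order at most $q$} if all these monomials have degree at most $q$.

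\begin{definition}\label{def:reliable}
The system \eqref{eq:MA} is \emph{reliable} if there is a continuously differentiable map $\X:D\to\R^n_{>0}$ such that $x(t)\to\X(d)$ for all $d\in D$ and all $x(0)\in\R^n_{\ge0}$. In that case let $J(d)=\partial_xF(d,\X(d))$, and define the following.
\begin{enumerate}
\item The \emph{rate of convergence} $\lambda$ is the minimum of $-\operatorname{Re}\mu$ over all $d\in D$ and all eigenvalues $\mu$ of $J(d)$. The system is \emph{exponentially reliable} if $\lambda>0$.
\item The \emph{settling time} $T(\delta)\in[0,\infty]$ is the infimum of those $T$ for which $|x_i(t)/\X_i(d)-1|\le\delta$ for all $t\ge T$, all $i$, all $d\in D$ and all $x(0)\in\R^n_{\ge0}$.
\item The system \emph{computes $f:D\to\R^s$ with accuracy $\eps$} if $|\X_j(d)-f_j(d)|\le\eps$ for $1\le j\le s$ and all $d\in D$. \hfill$\triangle$
\end{enumerate}
\end{definition}

These notions are adapted from \cite{AJD}, with the rate constants held fixed. Exponential reliability is defined there by an estimate $|x(t)-\X|\le|x(0)-\X|e^{-\lambda_0t}$. Linearizing that estimate shows that the eigenvalues have real part at most $-\lambda_0$. Our definition is thus weaker, since it allows transient growth, and our speed limit applies to both. If $T(\delta)<\infty$ for some $\delta$, then all solutions enter a fixed compact set by a common time, which is called \emph{convergence from infinity in finite time} in \cite{AJD}.

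\begin{definition}
The \emph{turnover} at a positive steady state $x$ of \eqref{eq:MA} is
\[
\max_i\ \frac1{x_i}\sum_{r:\,\zeta_{ri}<0}|\zeta_{ri}|\,v_r(d,x).
\]
The turnover $L$ of a reliable system is the maximum over $d\in D$ of the turnover at $\X(d)$. \hfill$\triangle$
\end{definition}

Write $F_i=\sum_\alpha p_{i\alpha}\,(d,x)^\alpha$. At a steady state the total production of a species equals its total consumption. Hence, at a positive steady state with turnover at most $L$,
\begin{equation}\label{eq:flux}
m_{i\alpha}:=\frac{p_{i\alpha}\,(d,x)^\alpha}{x_i}\quad\text{satisfies}\quad|m_{i\alpha}|\le L .
\end{equation}
It follows that the matrix
\begin{equation}\label{eq:A}
A=\diag(x)^{-1}\,\partial_xF\,\diag(x),
\end{equation}
which is similar to the Jacobian, has entries bounded by $CL$, where $C$ depends only on $n$, $q$ and $c_0$.

\begin{example}\label{ex:node}
The chemical node of \cite{AJD} obeys $\dot x=h+\rho x-x^2$, where $h>0$ and $\rho$ is an affine function of upstream concentrations. For constant $\rho$ its steady state is
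\[
\varphi_h(\rho)=\tfrac12\Big(\rho+\sqrt{\rho^2+4h}\Big),
\]
with eigenvalue $-\sqrt{\rho^2+4h}$. We have $\varphi_h(\rho)\varphi_h(-\rho)=h$ and $0\le\varphi_h-\ReLU\le\sqrt h$. At $\rho=0$ the error is $\sqrt h$ and the rate of convergence is $2\sqrt h$. \hfill$\square$
\end{example}

\section{Neural networks}\label{sec:NN}

\subsection{The kink number}

We consider feed-forward neural networks with an input layer of size $c_0$, followed by layers of sizes $c_1,\dots,c_m$, in which consecutive layers are fully connected. Given weights $W^\ell$ and biases $\beta^\ell$, set
\[
a^0=d,\qquad \rho^\ell=W^\ell a^{\ell-1}+\beta^\ell,\qquad a^\ell=\ReLU(\rho^\ell),\qquad \Psi(d)=a^m .
\]
From now on, ``node'' and ``layer'' exclude the input layer. We number the nodes consecutively, layer by layer, and write $\rho_i(d)$ and $a_i(d)=\ReLU(\rho_i(d))$ for the values at node $i$.

\begin{definition}\label{def:kink}
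A layer is \emph{off} at $d$ if $\rho_i(d)<0$ for each of its nodes. An input is \emph{live} if no layer is off. The \emph{kink number} $\kappa$ is the maximum of $\#\{i:\rho_i(d)=0\}$ over live inputs $d\in D$, and is $0$ if there are none. \hfill$\triangle$
\end{definition}

We discard the inputs that are not live because $\Psi$ is constant on the open set where a given layer is off.

\subsection{Corners}

The speed limit depends only on the following property of the function being computed.

\begin{definition}\label{def:corner}
Let $\kappa\ge1$. A function $H:[-1,1]^\kappa\to\R$ is a \emph{corner} if there is $c_*\in(0,1)$ such that, whenever $y_1\ne0$ and $|y_j|\le c_*|y_{j+1}|$ for all $j<\kappa$,
\[
H(y)=0\ \text{ if all $y_j$ are positive},\qquad |H(y)|\ge c_*|y_1|\ \text{ otherwise}.
\]
A continuous map $f:D\to\R^s$ \emph{has a corner of order $\kappa$} if $H(y)=u\cdot f(\iota(y))-f_0(y)$ is a corner for some vector $u\in\R^s$, affine map $\iota:[-1,1]^\kappa\to D$ and affine function $f_0$. \hfill$\triangle$
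\end{definition}

Adding a constant to $f$ does not affect this property. A continuous piecewise affine map that is not affine has a corner of order $1$, as one sees by restricting it to a segment containing a single break point.

\begin{lemma}\label{lem:generic}
Fix the layer sizes and $D$. For Lebesgue almost all weights and biases, $\kappa\le c_0$, and if $\kappa\ge1$ then $\Psi$ has a corner of order $\kappa$.
\end{lemma}

\begin{proof}
For a set $I$ of nodes, define affine functions $\rho_i^I$ and $a_i^I$ by the recursion above, with the ReLU replaced by the identity at nodes in $I$ and by zero at the others. Let $g^I$ be the sum of $a_i^I$ over the output nodes. Almost all parameters have the following two properties.
\begin{enumerate}
\item[(G1)] For all sets of nodes $I,S$ and every face $D_0$ of $D$, including $D$ itself, if the map $(\rho_i^I)_{i\in S}$ has a zero on the affine hull of $D_0$, then it maps that affine hull onto $\R^S$.
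\item[(G2)] If $I$ meets every layer and $I'\subsetneq I$, then $g^{I'}\ne g^I$.
\end{enumerate}
For (G1), the linear part of the map depends only on the weights. If the map is not onto and has a zero, then its value at a fixed point of $D_0$ lies in a proper subspace determined by the weights. That value is an affine function of the biases of the nodes in $S$, with unitriangular matrix. So the exceptional parameters form a null set. For (G2), the coefficient of $d_1$ in $g^I-g^{I'}$ is the sum of the products of weights along those paths from the first input to the output layer whose nodes lie in $I$ but not all in $I'$. This is a nonzero polynomial in the weights.

Assume (G1), (G2) and $\kappa\ge1$. Choose a live $d^*$ at which $S=\{i:\rho_i(d^*)=0\}$ has $\kappa$ elements, and let $I=\{i:\rho_i(d^*)\ge0\}$. Then $I$ meets every layer, and $\rho_i(d^*)=\rho^I_i(d^*)$ for all $i$. By (G1), $\kappa\le c_0$. We may assume that $d^*$ is interior to $D$. Indeed, if it lies in the relative interior of a proper face $D_0$, we move it slightly into the interior and use (G1) to restore the equations $\rho^I_i=0$, $i\in S$, by a small displacement parallel to $D_0$. This changes neither $S$ nor $I$.

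By (G1) there is an affine map $\iota$ with $\iota(0)=d^*$ and $(\rho^I_i(\iota(y)))_{i\in S}=ry$. We scale it so that $r>0$ is small, the image of $[-1,1]^\kappa$ lies in $D$, and each $\rho_i$ with $i\notin S$ keeps its sign on that image. Put $H=(\sum_j\Psi_j-g^I)\circ\iota$.

If all $y_j>0$, induction over the layers gives $\rho_i=\rho_i^I$ at $\iota(y)$, so $H(y)=0$. If some $y_j<0$, the first node $i\in S$ with $\rho^I_i<0$ has $\rho_i=\rho_i^I<0$. Hence $I'=\{i:\rho_i(\iota(y))\ge0\}$ satisfies $I\setminus S\subset I'\subsetneq I$, and $H(y)=(g^{I'}-g^I)(\iota(y))$. By induction over the layers, each $a_i^{I'}-a_i^I$ is a linear combination of the functions $\rho_l^I$ with $l\in S$. Together with (G2), this shows that $(g^{I'}-g^I)\circ\iota$ is a nonzero linear form in $y$. Only finitely many forms arise. If $c_*$ is small and $|y_j|\le c_*|y_{j+1}|$ for all $j$, each form is dominated by its last nonzero term and has modulus at least $c_*|y_1|$.
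\end{proof}

\section{The speed limit}\label{sec:limit}

\begin{theorem}\label{thm:main}
Fix the layer sizes and the box $D$. For almost all weights and biases with kink number $\kappa\ge1$, the following hold for $f=\Psi+b$, where $b$ is any constant vector.
\begin{enumerate}
\item[(i)] For all $n$ and $q$ there are $c,C>0$ with this property. Every exponentially reliable system of order at most $q$, with at most $n$ dynamic species, that computes $f$ with accuracy $\eps\in(0,1)$ satisfies
\[
\lambda/L\le C\eps^{\kappa/n}\qquad\text{and}\qquad L\,T(c\eps^\kappa)\ge\eps^{-\kappa/n}.
\]
\item[(ii)] Suppose that the components of $f$ are positive on $D$. There is a constant $C_0$, independent of $n$, with this property. If
\[
k=\big\lfloor(n-C_0\log 2n)/\kappa\big\rfloor\ge1,
\]
then for all small $\eps$ there is an exponentially reliable system of order at most $3$, with at most $n$ dynamic species, that computes $f$ with accuracy $\eps$ and satisfies
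\[
\lambda/L\ge c\,\eps^{1/k}.
\]
For each fixed $K>0$ these systems have $L\,T(\eps^K)=O\big(\eps^{-1/k}\log(1/\eps)\big)$ as $\eps\to0$. In particular, they converge from infinity in finite time.
\end{enumerate}
\end{theorem}

We prove part (i) in this section and part (ii) in the next. Part (i) rests on the following theorem, in which the exponent does not depend on the size of the system.

\begin{theorem}\label{thm:det}
Let $f:D\to\R^s$ be continuous and semialgebraic, with a corner of order $\kappa$. For all $n$ and $q$ there is a constant $C$ such that every reliable system of order at most $q$ with $n$ dynamic species that computes $f$ with accuracy $\eps\in(0,1)$ satisfies
\[
\min_{d\in D}|\det J(d)|\le CL^n\eps^\kappa .
\]
\end{theorem}

\begin{example}\label{ex:AJD}
Suppose every input in $D$ is live. Implement each node as in Example \ref{ex:node}, with $h=\eps^2$. This is the construction of \cite{AJD}. Its turnover is bounded, and the steady-state values $\tilde\rho_i$ of the arguments $\rho$ are within $O(\eps)$ of the $\rho_i$, so it computes $\Psi$ with accuracy $O(\eps)$. By compactness there is $c>0$ such that at each input at most $\kappa$ of the $|\rho_i|$ are smaller than $c$. The Jacobian is triangular, so for small $\eps$ and all $d$,
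\[
|\det J(d)|=\prod_i\sqrt{\tilde\rho_i^{\,2}+4\eps^2}\ \ge\ c\,\eps^\kappa .
\]
For generic parameters, Lemma \ref{lem:generic} and Theorem \ref{thm:det} show that no reliable design of bounded size and order improves this exponent. The construction is slow only because the whole factor $\eps^\kappa$ falls on $\kappa$ eigenvalues. \hfill$\square$
\end{example}

\subsection{An obstruction from complex geometry}

In the next proposition, $B$ should be thought of as the ring generated by the fluxes \eqref{eq:flux} of a family of systems indexed by their accuracy $\eps$, and $\Delta$ as the determinant of the Jacobian.

\begin{prop}\label{prop:key}
Let $Q=(-1,1)^\kappa\times(0,\eps_0)$, with coordinates $(y,\eps)$. Let $B$ be the $\C$-algebra generated by finitely many bounded Nash functions on $Q$, among them $y_1,\dots,y_\kappa$ and $\eps$. Let $\Delta$ be a function on $Q$ such that
\begin{equation}\label{eq:bracket}
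\{g_1,\dots,g_\kappa\}:=\Delta\cdot\det\Big(\frac{\partial g_i}{\partial y_j}\Big)\in B\qquad\text{for all }g_1,\dots,g_\kappa\in B .
\end{equation}
Suppose that some $z\in B$ satisfies $|z(y,\eps)-H(y)|\le C\eps$ on $Q$, where $H$ is a corner. Then there is no rational $\theta\in(0,\kappa)$ for which $|\Delta|\ge\eps^\theta$ throughout $Q$.
\end{prop}

\begin{proof}
Suppose there is such a $\theta$. Let $N=\kappa+1$, and note that $\Delta=\{y_1,\dots,y_\kappa\}\in B$.

\medskip\noindent\textbf{Step 1: the variety.}
The elements of $B$ are analytic on a connected set, so $B$ is a domain. Its fraction field $\K$ is a finite extension of $\C(y,\eps)$. Let $\tilde B$ be the integral closure of $B$ in $\K$. It is a finite $B$-module and is the coordinate ring of a normal affine variety $M$ of dimension $N$. Let $\pi=(y,\eps):M\to\C^N$.

The ring of convergent power series is integrally closed, so the elements of $\tilde B$ are analytic on $Q$. Evaluating them defines a map $\sigma:Q\to M$ with $\pi\circ\sigma=\mathrm{id}$. Near each point of $Q$ this map extends to a holomorphic section of $\pi$, whose image is an $N$-dimensional complex manifold contained in $M$. A normal variety is analytically irreducible at every point \cite{Zariski}. Hence $M$ is smooth at each point of $\Sigma=\sigma(Q)$. Put
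\[
\chi=\eps\,(\eps_0-\eps)\prod_{j=1}^\kappa(1-y_j^2),
\]
and let $U$ be the set of smooth points of $M$ at which $\chi\ne0$. Since $Q$ is closed in $\{\chi\ne0\}\subset\C^N$, the set $\Sigma$ is closed in $U$. It is an oriented submanifold of real dimension $N$.

\medskip\noindent\textbf{Step 2: a shrinking torus.}
Choose $1>e_1>\dots>e_\kappa>0$ such that $\sum_je_j>\theta$ and $1,e_1,\dots,e_\kappa$ are linearly independent over $\Q$. For small $\tau>0$ let
\[
\Sb_\tau=\{(y,\eps)\in\C^N:\ |y_j|=\tau^{e_j}\text{ for all }j,\ |\eps|=\tau\}.
\]
On $\Sb_\tau$, the moduli of distinct monomials are distinct powers of $\tau$. Thus a nonzero polynomial has a single dominant term as $\tau\to0$, and has no zero on $\Sb_\tau$ for small $\tau$. The map $\pi$ is a finite unramified covering outside a hypersurface of $\C^N$, which we may take to contain $\{\chi=0\}$. So for small $\tau_0$, the preimage of $\bigcup_{\tau<\tau_0}\Sb_\tau\cong(S^1)^N\times(0,\tau_0)$ is a finite covering space contained in $U$.

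Take the component of this covering space that contains the path $p_\tau=\sigma(\tau^{e_1},\dots,\tau^{e_\kappa},\tau)$, and let $\TT_\tau$ be its part over $\Sb_\tau$. The $\TT_\tau$ are compact connected oriented $N$-manifolds. They are homologous in $U$, and they cover $\Sb_\tau$ with a fixed degree. We claim that
\begin{equation}\label{eq:limit}
\text{each $g\in\K$ tends uniformly on $\TT_\tau$ to a single point of $\C\cup\{\infty\}$ as $\tau\to0$.}
\end{equation}
Indeed, $g$ is an element of $B$ divided by a polynomial in $(y,\eps)$, so it is continuous on these tori for small $\tau$. It satisfies an equation $\sum_lP_l(y,\eps)g^l=0$ with polynomials $P_l$ that are not all zero. Divide the equation by the dominant monomial among those occurring in the $P_l$. The coefficients then converge uniformly to constants that are not all zero. Hence the set of limit values of $g$ in the Riemann sphere is finite. This set is the intersection of the nested compact connected sets $\overline{g(\bigcup_{\tau<\tau_1}\TT_\tau)}$, so it is a single point.

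The limit in \eqref{eq:limit} can be found along the real path $p_\tau$. Applying this to the generators of $B$, and to a power of $\eps^\theta/\Delta$, we find that for small $\tau$,
\begin{equation}\label{eq:bounds}
\text{each element of $\tilde B$ is bounded on $\TT_\tau$ uniformly in $\tau$, and }\ |\Delta|\ge c\tau^\theta\text{ on }\TT_\tau .
\end{equation}
Boundedness passes from $B$ to $\tilde B$ because the roots of a monic polynomial are bounded in terms of its coefficients.

\medskip\noindent\textbf{Step 3: the torus is not a boundary.}
The points of $\Sigma$ over $\Sb_\tau$ are the $2^\kappa$ points $\sigma(\pm\tau^{e_1},\dots,\pm\tau^{e_\kappa},\tau)$. For small $\tau$, Definition \ref{def:corner} applies to each of them. At $p_\tau$ we get $|z/y_1|\le C\tau^{1-e_1}\to0$, so by \eqref{eq:limit}, $z/y_1\to0$ uniformly on $\TT_\tau$. At the other points we get $|z/y_1|\ge c_*-C\tau^{1-e_1}$. Therefore $\TT_\tau\cap\Sigma=\{p_\tau\}$ for small $\tau$. The intersection is transverse, because $\pi$ is a local isomorphism at $p_\tau$ and $\Sb_\tau$ is transverse to $\R^N$. As $\Sigma$ is closed in $U$, the intersection number with $\Sigma$ is an invariant of homology classes. Hence $[\TT_\tau]\ne0$ in $H_N(U;\C)$.

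By Hironaka's theorem \cite{Hironaka}, $U$ is the complement of a normal crossing divisor in a smooth projective variety $Y$. Applying \eqref{eq:limit} to the ratios of homogeneous coordinates shows that $\TT_\tau$ shrinks to a single point of $Y$. Choose a class in $H^N(U;\C)$ that is nonzero on $[\TT_\tau]$, and decompose it as in Theorem \ref{thm:Deligne}. The locally trivial summand vanishes on $\TT_\tau$ for small $\tau$. We obtain an algebraic $N$-form $\eta$ on $U$, with logarithmic poles along $Y\setminus U$, such that
\begin{equation}\label{eq:period}
\int_{\TT_\tau}\eta\ \text{ is nonzero and independent of $\tau$.}
\end{equation}

\medskip\noindent\textbf{Step 4: the size of the form.}
Define $G\in\K$ by
\[
\eta=G\,\frac{dy_1\wedge\dots\wedge dy_\kappa\wedge d\eps}{\chi\,\Delta}.
\]
We show that $G$ is bounded on $\TT_\tau$ by examining its poles. Let $E\subset M$ be an irreducible hypersurface. Near a general point of $E$, both $M$ and $E$ are smooth, the rational map from $M$ to $Y$ is regular, and all points outside $E$ belong to $U$. So $\eta$ has at most a simple pole along $E$, and it has no pole unless $\chi$ vanishes on $E$. In particular, $\chi\eta$ has no pole along $E$. Since $\tilde B$ is finite over $B$, the restrictions to $E$ of elements of $B$ generate a field of transcendence degree $\kappa$.

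Suppose that $\eps$ vanishes on $E$. Choose $g_1,\dots,g_\kappa\in B$ that are local coordinates on $E$ at a general point. Then $dg_1\wedge\dots\wedge dg_\kappa\wedge d\eps/\eps$ has a pole of order exactly one along $E$. Thus $\eta$ is this form times a function $\upsilon$ with no pole along $E$. By \eqref{eq:bracket}, the function $G=\upsilon\,(\chi/\eps)\,\{g_1,\dots,g_\kappa\}$ has no pole along $E$.

Suppose instead that $\eps$ is not constant on $E$. Choose $g_1,\dots,g_{\kappa-1}\in B$ that, together with $\eps$, are local coordinates on $E$ at a general point. Choose $w\in\tilde B$ vanishing to order one along $E$. Then $\chi\eta=\upsilon\,dg_1\wedge\dots\wedge dg_{\kappa-1}\wedge dw\wedge d\eps$, where $\upsilon$ has no pole along $E$, and so $G=\upsilon\,\{g_1,\dots,g_{\kappa-1},w\}$. The derivation $\{g_1,\dots,g_{\kappa-1},\cdot\,\}$ of $\K$ preserves $B$, and hence preserves $\tilde B$ by Theorem \ref{thm:Seidenberg}. Again $G$ has no pole along $E$.

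The poles of $G$ therefore lie on finitely many hypersurfaces on each of which $\eps$ is a nonzero constant. Since $M$ is normal, $P(\eps)G\in\tilde B$ for some polynomial $P$ with $P(0)\ne0$. By \eqref{eq:bounds}, $G$ is bounded on $\TT_\tau$ as $\tau\to0$. Finally, $|\chi|\ge c\tau$ on $\TT_\tau$, so
\[
\Big|\int_{\TT_\tau}\eta\,\Big|\le C\,\frac{\tau^{e_1+\dots+e_\kappa}\cdot\tau}{\tau\cdot\tau^\theta}\longrightarrow0 .
\]
This contradicts \eqref{eq:period}.
\end{proof}

\subsection{From the obstruction to reaction networks}

\begin{proof}[Proof of Theorem \ref{thm:det}]
Dividing all rate constants by $L$, we may assume $L=1$. Consider coefficient vectors $p=(p_{i\alpha})$ of polynomial maps $F(d,x)$ of degree at most $q$. Call $p$ \emph{$(\eps,\delta)$-admissible} if for every $d\in D$ the map $F(d,\cdot)$ has exactly one positive zero $x$, and at this zero
\[
|m_{i\alpha}|\le1\ \text{ for all }i,\alpha,\qquad|x_j-f_j(d)|\le\eps\ \text{ for }j\le s,\qquad|\det\partial_xF|\ge\delta .
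\]
This is a semialgebraic condition on $(p,\eps,\delta)$. Let $\delta^*(\eps)$ be the supremum of those $\delta>0$ for which an admissible $p$ exists, or $0$ if there are none. The function $\delta^*$ is semialgebraic, and it is bounded because the entries of \eqref{eq:A} are bounded. It suffices to prove that $\delta^*(\eps)=O(\eps^\kappa)$ as $\eps\to0$.

Suppose not. By Theorem \ref{thm:SA}, there are a rational $\theta\in(0,\kappa)$ and a Nash map $\eps\mapsto p(\eps)$ on an interval $(0,\eps_0)$ such that $p(\eps)$ is $(\eps,\eps^\theta)$-admissible. Take $\iota,u,f_0$ from Definition \ref{def:corner}. For $(y,\eps)\in Q$, put $d=\iota(y)$ and let $x(y,\eps)$ be the positive zero corresponding to $p(\eps)$. It is semialgebraic in $(y,\eps)$, and it is analytic by uniqueness and the implicit function theorem. Let $\Delta=\det\partial_xF$ at this zero, and let $B$ be generated by the bounded Nash functions
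\begin{equation}\label{eq:generators}
y_1,\dots,y_\kappa,\qquad\eps,\qquad 1/d_1,\dots,1/d_{c_0},\qquad x_1,\dots,x_s,\qquad\text{and all }m_{i\alpha}.
\end{equation}
Then $z=u\cdot(x_1,\dots,x_s)-f_0(y)$ belongs to $B$ and is within $C\eps$ of a corner.

It remains to check \eqref{eq:bracket}. Regard the expressions \eqref{eq:generators} for the moment as functions of independent variables $y$, $\eps$ and $\xi_i=\log x_i$. Their partial derivatives with respect to the $\xi_i$ and the $y_j$ are polynomials in the same expressions, with constant coefficients. The same is therefore true for $\Phi_i=F_i/x_i=\sum_\alpha m_{i\alpha}$, and for any polynomials $g=(g_1,\dots,g_\kappa)$ in the expressions \eqref{eq:generators}. At the steady state, $\partial_\xi\Phi$ is the matrix \eqref{eq:A}, whose determinant is $\Delta$, and $\partial\xi/\partial y=-(\partial_\xi\Phi)^{-1}\partial_y\Phi$. Taking a Schur complement gives
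\[
\det\begin{pmatrix}\partial_\xi\Phi&\partial_y\Phi\\ \partial_\xi g&\partial_yg\end{pmatrix}
=\Delta\cdot\det\Big(\partial_yg+\partial_\xi g\,\frac{\partial\xi}{\partial y}\Big)=\{g_1,\dots,g_\kappa\}.
\]
The left side belongs to $B$. Since $|\Delta|\ge\eps^\theta$ on $Q$, we have contradicted Proposition \ref{prop:key}.
\end{proof}

\subsection{Settling times}

To pass from eigenvalues to times, we need solutions that stay near a steady state for a long time. We find them by a finite-interval form of the Lyapunov--Perron method.

\begin{lemma}\label{lem:perron}
There are constants $C_1,c_1>0$, depending only on $n$, $q$ and $D$, with the following property. Let $x^*$ be a positive steady state, at input $d^*\in D$, of a system of order at most $q$ with $n$ dynamic species. Suppose that its turnover is at most $1$, and let $A$ be the matrix \eqref{eq:A} there. Let $T\ge0$ and $0<\varrho\le c_1(1+T)^{-n}$, and let $\|\cdot\|$ be the supremum norm on $[0,T]$.

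For each real solution $w_0$ of $\dot w_0=Aw_0$ with $\|w_0\|\le\varrho/2$, and each $d\in\C^{c_0}$ with $|d-d^*|<\varrho^2$, equation \eqref{eq:MA} has a solution $x_i=x_i^*(1+w_i)$ on $[0,T]$ with
\[
\|w\|\le\varrho<1,\qquad\|w-w_0\|\le C_1(1+T)^n\varrho^2 .
\]
This solution is holomorphic in $d$, and it is real and positive when $d$ is real.
\end{lemma}

\begin{proof}
In the variable $w$ the equation reads $\dot w=Aw+R(d-d^*,w)$. By \eqref{eq:flux} the polynomial $R$ has bounded coefficients. It has no constant term and no term that is linear in $w$ alone. Hence $|R|\le C\varrho^2$ and $|\partial_wR|\le C\varrho$ when $|w|\le\varrho$.

The operator $w\mapsto\dot w-Aw$ has a linear right inverse $\mathcal I$ on continuous functions with $\|\mathcal I\|\le C(1+T)^n$. To see this, note that a scalar equation $\dot w-\mu w=g$ has a solution with $\|w\|\le T\|g\|$. One takes $w(0)=0$ if $\operatorname{Re}\mu\le0$, and $w(T)=0$ otherwise. Now triangularize $A$ by a unitary matrix and solve the $n$ equations in turn. Averaging $\mathcal I$ with its complex conjugate, we may assume that it preserves real functions.

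If $c_1$ is small, the map $w\mapsto w_0+\mathcal I R(d-d^*,w)$ is a contraction of the ball $\|w\|\le\varrho$ into itself. Its fixed point is a uniform limit of iterates that are holomorphic in $d$ and real for real $d$, and it satisfies the stated bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
The assertions become stronger as $n$ decreases, so we may assume that there are exactly $n$ dynamic species, and that $L=1$. By Lemma \ref{lem:generic} and Theorem \ref{thm:det}, some $J(d^*)$ has an eigenvalue $\mu$ with $|\mu|\le C\eps^{\kappa/n}$. This gives the bound on $\lambda$.

Let $T=\eps^{-\kappa/n}$, so that $|\mu|T\le C$. Choose an eigenvector $v$ of $A$ for $\mu$ with $|\operatorname{Re}v|\ge|v|/2$, and let $w_0(t)=\operatorname{Re}(e^{\mu(t-T)}v)$. Then $|w_0(T)|\ge c_2\|w_0\|$ for a constant $c_2>0$. Let $\varrho=c_3(1+T)^{-n}$ with $c_3=\min(c_1,c_2/(4C_1))$, and scale $v$ so that $\|w_0\|=\varrho/2$. Lemma \ref{lem:perron}, with $d=d^*$, gives a positive solution with $|w(T)|\ge c_2\varrho/4$. Since $\varrho\ge c_32^{-n}\eps^\kappa$, we conclude that $T(c\eps^\kappa)\ge T$ for a small enough $c$.
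\end{proof}

One might hope to escape the limit by letting the internal species oscillate or remain unsettled, provided that the output is correct. The time is still polynomial in $1/\eps$.

\begin{theorem}\label{thm:output}
Let $f$ have a corner of order $1$. For all $n$ and $q$ there is $c>0$ with the following property. Consider a system of order at most $q$ with $n$ dynamic species that has, for every input, a positive steady state with turnover at most $L$. This steady state need not be unique or stable. Suppose that $|x_j(T)-f_j(d)|\le\eps<1$ for all $j\le s$, all $d\in D$ and all positive solutions defined on $[0,T]$. Then
\[
1+LT\ge c\,\eps^{-1/(3n)} .
\]
\end{theorem}

\begin{proof}
Let $L=1$ and take $\iota,u,f_0,H$ from Definition \ref{def:corner}. Apply Lemma \ref{lem:perron} with $d^*=\iota(0)$, $d=\iota(y)$, $w_0=0$ and $\varrho=c_1(1+T)^{-n}$. The hypothesis applies to the constant solution $x^*$, so $x_1^*,\dots,x_s^*$ are bounded. Thus
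\[
Z(y)=u\cdot(x_1(T),\dots,x_s(T))-f_0(y)
\]
differs from an affine function by a holomorphic function bounded by $C\varrho$ on a disc $|y|<c\varrho^2$. Cauchy's estimate gives $|Z''|\le C\varrho^{-3}$ on the disc of half the radius. For real $y$ we have $|Z-H|\le C\eps$. Since $H(0)=H(\delta)=0$ for $\delta>0$, comparing second differences gives
\[
c_*\delta\le|H(-\delta)-2H(0)+H(\delta)|\le C\eps+C\delta^2\varrho^{-3}.
\]
Taking $\delta$ to be a small multiple of $\varrho^3$ yields $\eps\ge c\varrho^3$.
\end{proof}

\section{Reaction networks that approach the speed limit}\label{sec:construction}

We now prove Theorem \ref{thm:main}(ii). Section \ref{sec:prelim} describes the modules, and Section \ref{sec:build} assembles them.

\subsection{Preliminaries}\label{sec:prelim}

Fix $k\ge1$. We build a family of systems indexed by a small parameter $\gamma>0$, with rate of convergence at least $\gamma$ and accuracy $O(\gamma^k)$. Species are added one at a time, using the modules in Table \ref{table}. Each module uses inputs and earlier species only as catalysts. The node is that of Example \ref{ex:node}, except that its argument may be quadratic. The amplifier is Schl\"ogl's network \cite{Schlogl}, tuned to the monostable side of its cusp.

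\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\small
\begin{tabular}{|l|l|p{7.6cm}|}
\hline
Module & Right-hand side for $\dot x$ & Reactions\\
\hline\hline
Node & $h+\rho x-x^2$ & $0\to X$,\quad $2X\to X$,\quad and one of $Y+X\to Y+2X$, $Y+X\to Y$ for each monomial of $\rho$\\
\hline
Amplifier & $(x'-2)-\gamma(x-2)-(x-2)^3$ & $X'\to X'+X$,\quad $0\rightleftharpoons X$,\quad $2X\rightleftharpoons3X$\\
\hline
Limiter & $x'-(x'+\gamma)x-\gamma x^2$ & $X'\rightleftharpoons X'+X$,\quad $X\to0$,\quad $2X\to X$\\
\hline
\end{tabular}
\caption{The three modules, all of order at most $3$. Here $X'$ is an earlier species, $h\in\{\gamma^2,\gamma^k\}$, $\rho$ is a polynomial of degree at most $2$ in inputs and earlier species, and $Y$ is the complex of a monomial of $\rho$. The rate constants of the amplifier are, in order, $1$, $6+2\gamma$, $12+\gamma$, $6$, $1$.}
\label{table}
\end{table}

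Given positive values of the earlier species, each module has exactly one nonnegative steady state. We first work only with these steady states, and treat the dynamics at the end.

\begin{definition}
A \emph{signal} is a bounded function of $(d,\gamma)$ that is a constant, an input coordinate, or the steady-state concentration of a species minus a constant. We write $v\approx v'$ on a set if $|v-v'|=O(\gamma^k)$ uniformly on that set. An operation is \emph{cheap} if it adds at most $C\log2k$ species, where $C$ does not depend on $k$. All other constants in this section, including offsets and bounds on signals, may depend on $k$. \hfill$\triangle$
\end{definition}

Let $v$ be a quadratic polynomial in signals, and choose a constant $b_0$ with $v+b_0\ge1$. A node with $\rho=v+b_0$ and $h=\gamma^k$ has steady state $\rho+O(\gamma^k)$ and eigenvalue at most $-1$. Repeating this, we can produce a signal $\approx$ any fixed polynomial in signals, with a number of species that depends only on the polynomial.

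\begin{lemma}\label{lem:switch}
Let $v$ be a signal.
\begin{enumerate}
\item[(a)] A cheap operation produces a signal $\vartheta$ with $\vartheta\approx1$ where $v\ge\sqrt\gamma$ and $\vartheta\approx0$ where $v\le-\sqrt\gamma$.
\item[(b)] A cheap operation and $k$ amplifiers produce a signal $\vartheta$ with $\vartheta v\approx\ReLU(v)$ on $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A node with $\rho=v$ and $h=\gamma^2$ has steady state $x'=\varphi_h(v)$ and eigenvalue at most $-2\gamma$. If $v\ge\sqrt\gamma$ then $x'\ge\sqrt\gamma$. If $v\le-\sqrt\gamma$ then $x'=h/\varphi_h(-v)\le\gamma^{3/2}$. Feed $x'$ to a limiter, whose steady state $x\in(0,1)$ solves $x'(1-x)=\gamma x(1+x)$. In the first case $1-x\le2\sqrt\gamma$, and in the second $x\le\sqrt\gamma$.

We sharpen this with von Neumann's restoring map $x\mapsto3x^2-2x^3$ \cite{vN}. It fixes $0$ and $1$ and has zero derivative at both. After $j$ applications, each costing a fixed number of nodes, the error is $O(\gamma^{2^{j-1}})+O(\gamma^k)$. Take $j=\lceil\log_22k\rceil$.

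(b) Choose a constant $b_1>0$ with $|v|\le b_1/2$. A node with $\rho=2+v/b_1$ and $h=\gamma^k$ has steady state $2+s_0$, where $s_0\approx v/b_1$ and $|s_0|\le1$. Attach a chain of $k$ amplifiers, with steady states $2+s_j$. Then
\[
s_j^3+\gamma s_j=s_{j-1}.
\]
So $s_j$ has the sign of $s_{j-1}$, and $|s_j|\le1$. Moreover, either $s_j^2\ge\gamma$ or $|s_{j-1}|\le2\gamma|s_j|$. For $\gamma\le1/2$ it follows that
\[
|s_k|\ge\min\big(\sqrt\gamma,\ |s_0|/(2\gamma)^k\big).
\]
Apply part (a) to $s_k$. If $|v|\ge C\gamma^k$ with $C$ large, then $s_0$ has the sign of $v$ and $|s_0|\ge\gamma^k$. In that case $|s_k|\ge\sqrt\gamma$ for small $\gamma$, and $\vartheta v\approx\ReLU(v)$. Otherwise both $\vartheta v$ and $\ReLU(v)$ are $O(\gamma^k)$.
\end{proof}

\begin{lemma}[Gluing]\label{lem:glue}
Fix a compact set $E\subset D$ and a finite cover of $E$ by relatively open sets $O_l$. Let $g$ be a bounded function on $E$, and suppose that for each $l$ we have a signal $v_l\approx g$ on $O_l$. Then a cheap operation produces a signal $v\approx g$ on $E$.
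\end{lemma}

\begin{proof}
Choose compact sets $E_l\subset O_l$ that cover $E$. By the Weierstrass theorem there are polynomials in $d$ that are at least $1$ on $E_l$ and at most $-1$ on $E\setminus O_l$. Lemma \ref{lem:switch}(a) turns them into signals $\vartheta_l$ with $\vartheta_l\approx1$ on $E_l$ and $\vartheta_l\approx0$ on $E\setminus O_l$. Let $\omega_l=\vartheta_l\prod_{l'<l}(1-\vartheta_{l'})$. On $E$ we have $\omega_l(v_l-g)\approx0$ and $\sum_l\omega_l=1-\prod_l(1-\vartheta_l)\approx1$. Take $v\approx\sum_l\omega_lv_l$.
\end{proof}

\subsection{Construction}\label{sec:build}

Using Lemma \ref{lem:switch}(b) at every node of the neural network would cost $k$ amplifiers per node. We use it only $\kappa$ times, letting each chain serve different nodes in different parts of $D$. In Steps 1 and 2, the indices $i$ and $i'$ refer to nodes of the neural network.

\medskip\noindent\textbf{Step 1: assigning nodes to chains.}
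The live inputs form a compact set, and it is disjoint from the compact set on which more than $\kappa$ of the $\rho_i$ vanish. Choose a compact neighborhood $D'$ of the former in $D$ that misses the latter. Let $R_i^0=\{d\in D':\rho_i(d)=0\}$. No $\kappa+1$ of these sets have a common point. By compactness, there is $r>0$ such that no point is within distance $2\kappa r$ of $\kappa+1$ of them.

For $j=1,\dots,\kappa$, write $R^{j-1}_{<i}=\bigcup_{i'<i}R^{j-1}_{i'}$ and define compact sets
\begin{align*}
E_i^j&=\{d\in D':\ \dist(d,R_i^{j-1})\le r,\ \ \dist(d,R^{j-1}_{<i})\ge2r\},\\
R_i^j&=\{d\in R_i^{j-1}:\ \dist(d,R_{<i}^{j-1})\le2r\}.
\end{align*}
Chain $j$ will serve node $i$ on $E_i^j$, and $R_i^j$ is the part of the kink of node $i$ that is left to later chains. These sets do not depend on $k$ or $\gamma$. They have the following properties.
\begin{enumerate}
\item[(P1)] For fixed $j$ the sets $E_i^j$ are pairwise disjoint, and $E_i^j$ misses $R_{<i}^{j-1}$.
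\item[(P2)] $R_i^{j-1}\setminus R_i^j$ lies in the interior of $E_i^j$ relative to $D'$.
\item[(P3)] $R_i^\kappa=\varnothing$ for all $i$.
\end{enumerate}
The first two are immediate from the definitions. For the third, a point of $R_i^\kappa$ is within $2r$ of a point of $R_{i'}^{\kappa-1}$ for some $i'<i$. That point is in turn within $2r$ of $R_{i''}^{\kappa-2}$ for some $i''<i'$, and so on. The original point would be within $2\kappa r$ of $\kappa+1$ of the sets $R^0$, contrary to the choice of $r$.

\medskip\noindent\textbf{Step 2: wiring the chains.}
We construct signals $\vartheta^1,\dots,\vartheta^\kappa$ in turn, so that
\begin{equation}\label{eq:serve}
\vartheta^j\rho_i\approx a_i\quad\text{on }E_i^j,\ \text{ for every node }i .
\end{equation}
Suppose that $\vartheta^1,\dots,\vartheta^j$ are available, where $j\ge0$. We claim that if a fixed compact set $E\subset D'$ misses $R_1^j,\dots,R_i^j$, then cheap operations produce signals $\approx a_1,\dots,a_i$ on $E$. Argue by induction on $i$. The function $\rho_i$ is affine in the inputs and earlier activations, so we can produce a signal $\approx\rho_i$ on $E$. By (P2), the set $E$ is covered by $\{\rho_i>0\}$, $\{\rho_i<0\}$ and the interiors of $E_i^1,\dots,E_i^j$. On these sets $a_i$ is $\approx\rho_i$, $0$ and $\vartheta^1\rho_i,\dots,\vartheta^j\rho_i$, respectively. Lemma \ref{lem:glue} proves the claim.

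Now let $j<\kappa$. By (P1) and the claim, for each $i$ we can cheaply produce a signal $\approx\rho_i$ on $E_i^{j+1}$. These compact sets are disjoint, so each is open in their union. Lemma \ref{lem:glue} gives a single signal $v$ with $v\approx\rho_i$ on $E_i^{j+1}$ for all $i$. Applying Lemma \ref{lem:switch}(b) to $v$ yields $\vartheta^{j+1}$ satisfying \eqref{eq:serve}.

By (P3), the claim with $j=\kappa$ gives signals $\approx f_1,\dots,f_s$ on $D'$. The box $D$ is covered by the relative interior of $D'$ and the open sets on which a given layer is off, and $f$ is constant on each of the latter. One more gluing gives signals $\approx f_1,\dots,f_s$ on $D$. We use these as the arguments $\rho$ of $s$ final node modules with $h=\gamma^k$, which we label $X_1,\dots,X_s$. As $f$ is positive on $D$, their steady states are $\approx f$ and their eigenvalues are bounded away from zero.

We have used $\kappa k$ amplifiers and a fixed number of cheap operations. The number of dynamic species is therefore at most
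\begin{equation}\label{eq:count}
\kappa k+C_0\log2k,
\end{equation}
where $C_0$ depends only on the neural network and $D$.

\medskip\noindent\textbf{Step 3: the dynamics.}
In the order in which the species were added, the Jacobian at the steady state is triangular. For small $\gamma$ its diagonal entries are at most $-\gamma$. We saw this for the nodes, and for the other two modules the entries are $-\gamma-3(x-2)^2$ and $-x'-\gamma-2\gamma x$. The steady state is smooth in $d$ by the implicit function theorem. Its coordinates are bounded above by a constant and below by a fixed power of $\gamma$. Since the rate constants are also bounded, the turnover is bounded independently of $\gamma$.

\begin{lemma}\label{lem:dynamics}
For small $\gamma$, every solution starting in the nonnegative orthant converges to the steady state $x^*$. For each $K>0$ there is a constant $C$, independent of $d$, $\gamma$ and $x(0)$, such that $|x(t)-x^*|\le\gamma^K$ for all $t\ge C\gamma^{-1}\log(1/\gamma)$.
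\end{lemma}

\begin{proof}
Each right-hand side in Table \ref{table} is nonnegative at $x=0$ and has a constant negative leading coefficient in $x$. By induction, solutions are nonnegative and exist for all time.

First suppose that the earlier species are constant. Nodes and limiters then have the form $\dot x=\alpha_0+\alpha_1x-\alpha_2x^2$. At the steady-state values of the earlier species, the coefficients are bounded, $\alpha_0$ and $\alpha_2$ are at least a fixed power of $\gamma$, and $\mu=(\alpha_1^2+4\alpha_0\alpha_2)^{1/2}\ge\gamma$. Let $x_-<0<x_+$ be the roots. Both $|x_\pm|$ and $1/|x_\pm|$ are at most a fixed power of $1/\gamma$. The solution satisfies
\[
\frac{x(t)-x_+}{x(t)-x_-}=e^{-\mu t}\,\frac{x(0)-x_+}{x(0)-x_-},
\]
and the last fraction has modulus at most $\max(1,x_+/|x_-|)$ for every $x(0)\ge0$. For an amplifier, the distance $w$ from the steady state satisfies $\dot w\le-\gamma w-w^3/4$. So $w\le1$ at time $2$, whatever its initial value, and it decays at rate at least $\gamma$ afterwards. In each case, the solution is within any given power of $\gamma$ of its limit after time $O(\gamma^{-1}\log(1/\gamma))$. These estimates persist, with $\mu\ge\gamma/2$, if $\alpha_0$, $\alpha_1$ or the input of the amplifier is changed by a sufficiently high power of $\gamma$.

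Now induct over the species. Suppose that after some time the earlier species remain within $\delta$ of their steady states, where $\delta$ is at most a high power of $\gamma$. By the comparison principle for scalar equations, the next species then lies between two solutions with constant coefficients. These are obtained by changing $\alpha_0$ and $\alpha_1$, or the input of the amplifier, by $\pm C\delta$. Their limits are within $\delta\gamma^{-K_0}$ of the true steady state, for a fixed $K_0$. Taking $\delta$ to be a sufficiently high power of $\gamma$ proves the time bound, and letting $\delta\to0$ proves convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
With $k$ as in the theorem we have $k\le n$, so \eqref{eq:count} is at most $n$. Take $\gamma=c\,\eps^{1/k}$, with $c$ small enough that the accuracy $O(\gamma^k)$ is at most $\eps$. By Step 3 the system is exponentially reliable, with $\lambda\ge\gamma$ and $L\le C$. The steady state is bounded below by a power of $\gamma$, so Lemma \ref{lem:dynamics} also controls relative errors. This gives the bound on $T(\eps^K)$.
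\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}[Digit recognition]
The numerical example of \cite{AJD} has layers of sizes $784$, $40$ and $10$, and its implementation has $50$ dynamic species. Take a ReLU network of this shape with generic parameters. Suppose that its outputs are positive on $D$ and that the $40$ hyperplanes of the hidden layer have a common point in $D$. Then $\kappa=40$.

The construction of \cite{AJD} has $\lambda/L$ of order $\eps$. By Theorem \ref{thm:main}, no exponentially reliable design of bounded order with $50$ dynamic species does better than $\eps^{4/5}$. To reach $\eps^{1/k}$, at least $40k$ species are necessary, and $40k+O(\log k)$ suffice. In contrast, a generic network with two inputs has $\kappa\le2$, so $2k+O(\log k)$ species suffice. Its width and depth affect only the constant in the logarithmic term. \hfill$\square$
\end{example}

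\begin{example}[Maximum]
Let $f(d)=\max(d_1,\dots,d_{c_0})$ on $D=[1,3]^{c_0}$, with $c_0\ge2$. Taking $\iota(y)=(2-y_1,\dots,2-y_{c_0-1},2)$ gives $f(\iota(y))-2=\max(0,-y_1,\dots,-y_{c_0-1})$, which is a corner. By Theorem \ref{thm:det}, an exponentially reliable system of bounded order with $n$ dynamic species that computes the maximum with accuracy $\eps$ has $\lambda/L\le C\eps^{(c_0-1)/n}$. \hfill$\square$
\end{example}

\begin{example}[A prepared initial state]
The limit is caused by the requirement that every initial condition lead to the answer. Let $d\in[1,3]$ and $\rho=d-2$, and consider the third-order mass-action system
\[
\dot x_1=x_1\big(2+\tfrac12\rho x_2-x_1\big),\qquad\dot x_2=(\rho+x_2-1)\,x_2\,(2-x_2),\qquad x(0)=(2,1).
\]
The variable $w=x_2-1$ satisfies $\dot w=(\rho+w)(1-w^2)$ with $w(0)=0$. If $\rho>0$, the logarithmic derivative of $(\rho+w)/(1-w)$ is at least $1$, so $\rho(1-w)\le2e^{-t}$. The case $\rho<0$ is symmetric. Hence $|\tfrac12\rho x_2-\ReLU(\rho)|\le e^{-t}$ for all $d$. The function $1/x_1$ solves a linear equation with decay rate at least $1$, and therefore
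\[
|x_1(t)-2-\ReLU(\rho)|\le C(1+t)e^{-t}.
\]
Thus two species, with bounded concentrations and fixed rate constants, reach accuracy $\eps$ in time $O(\log(1/\eps))$ from a prepared state. Under the hypotheses of Theorem \ref{thm:output}, no fixed number of species can do this from every state at bounded turnover. \hfill$\square$
\end{example}

\appendix
\section{Appendix}\label{appendix}

We use the Tarski--Seidenberg theorem freely: a set defined from semialgebraic sets by Boolean operations and real quantifiers is semialgebraic. We also use the following standard facts \cite{BCR,vdD}.

\begin{theorem}\label{thm:SA}
\begin{enumerate}
\item[(a)] A semialgebraic family of nonempty sets has a semialgebraic selection.
\item[(b)] A semialgebraic function on $(0,1)$ is a Nash function on some interval $(0,\eps_0)$. As $\eps\to0$, it either vanishes identically or is asymptotic to $a\eps^\theta$ for some $a\ne0$ and $\theta\in\Q$.
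\end{enumerate}
\end{theorem}

\begin{theorem}[Seidenberg \cite{Seidenberg}]\label{thm:Seidenberg}
Let $B$ be a Noetherian domain containing $\Q$. A derivation of the fraction field of $B$ that maps $B$ into itself also maps the integral closure of $B$ into itself.
\end{theorem}

\begin{theorem}[Deligne {\cite[\S\S3.1--3.2]{Deligne}}]\label{thm:Deligne}
Let $Y$ be a smooth complex projective variety of dimension $N$, and let $U\subset Y$ be the complement of a normal crossing divisor. Every class in $H^N(U;\C)$ is the sum of
\begin{enumerate}
\item[(a)] the class of an algebraic $N$-form on $U$ with logarithmic poles along $Y\setminus U$, and
\item[(b)] a class that is locally trivial on $Y$, meaning that each point of $Y$ has a neighborhood $O$ for which the class restricts to zero in $H^N(O\cap U;\C)$.
\end{enumerate}
\end{theorem}

In the usual notation, this is the identity $H^N(U;\C)=F^N+W_{2N-1}$, which holds because the top weight quotient has Hodge type $(N,N)$. The space $F^N$ consists of the logarithmic $N$-forms. Up to a shift, the weight filtration is the Leray filtration of the inclusion $j:U\to Y$, so $W_{2N-1}$ is the kernel of $H^N(U;\C)\to H^0(Y,R^Nj_*\C)$. See also \cite[Introduction and \S1]{BD}.

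\begin{thebibliography}{99}
\small

\bibitem{AJ} D.~F. Anderson and B.~Joshi, \emph{Chemical mass-action systems as analog computers: implementing arithmetic computations at specified speed}, Theoret. Comput. Sci. \textbf{1025} (2025), 114983.

\bibitem{AJD} D.~F. Anderson, B.~Joshi, and A.~Deshpande, \emph{On reaction network implementations of neural networks}, J. R. Soc. Interface \textbf{18} (2021), 20210031. arXiv:2010.13290.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real algebraic geometry}, Springer, 1998.

\bibitem{BD} F.~Brown and C.~Dupont, \emph{Positive geometries and canonical forms via mixed Hodge theory}, arXiv:2501.03202.

\bibitem{CSD} M.~Chaves, E.~D. Sontag, and R.~J. Dinerstein, \emph{Optimal length and signal amplification in weakly activated signal transduction cascades}, J. Phys. Chem. B \textbf{108} (2004), 15311--15320.

\bibitem{CH} H.-L. Chen and X.~Huang, \emph{Bounded analog complexity}, arXiv:2607.12234.

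\bibitem{CQ} K.~M. Cherry and L.~Qian, \emph{Supervised learning in DNA neural networks}, Nature (2025).

\bibitem{Deligne} P.~Deligne, \emph{Th\'eorie de Hodge, II}, Publ. Math. IH\'ES \textbf{40} (1971), 5--57.

\bibitem{vdD} L.~van den Dries, \emph{Tame topology and o-minimal structures}, Cambridge University Press, 1998.

\bibitem{FGHC} Y.~Fan, C.~Gao, S.~He, and J.~Chen, \emph{On the convergence rate lower bound of biochemical computational modules}, arXiv:2608.12109.

\bibitem{Fan2} Y.~Fan, X.~Zhang, C.~Gao, and D.~Dochain, \emph{Automatic implementation of neural networks through reaction networks, Part II: Error analysis}, IEEE Trans. Automat. Control \textbf{70} (2025), 6372--6387.

\bibitem{HNR} R.~Heinrich, B.~G. Neel, and T.~A. Rapoport, \emph{Mathematical models of protein kinase signal transduction}, Mol. Cell \textbf{9} (2002), 957--970.

\bibitem{HF} M.~Hemery and F.~Fages, \emph{Algebraic biochemistry: a framework for analog online computation in cells}, Computational Methods in Systems Biology, Springer, 2022. arXiv:2206.09624.

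\bibitem{Hironaka} H.~Hironaka, \emph{Resolution of singularities of an algebraic variety over a field of characteristic zero, I, II}, Ann. of Math. \textbf{79} (1964), 109--326.

\bibitem{LS} J.~Lipman and A.~Sathaye, \emph{Jacobian ideals and a theorem of Brian\c{c}on--Skoda}, Michigan Math. J. \textbf{28} (1981), 199--222.

\bibitem{Malgrange} B.~Malgrange, \emph{Int\'egrales asymptotiques et monodromie}, Ann. Sci. \'Ecole Norm. Sup. \textbf{7} (1974), 405--430.

\bibitem{Moorman} A.~Moorman, C.~C. Samaniego, C.~Maley, and R.~Weiss, \emph{A dynamical biomolecular neural network}, IEEE 58th Conference on Decision and Control, 2019, 1797--1802.

\bibitem{vN} J.~von Neumann, \emph{Probabilistic logics and the synthesis of reliable organisms from unreliable components}, Automata Studies, Princeton University Press, 1956, 43--98.

\bibitem{Okumura} S.~Okumura et al., \emph{Nonlinear decision-making with enzymatic neural networks}, Nature \textbf{610} (2022), 496--501.

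\bibitem{Schlogl} F.~Schl\"ogl, \emph{Chemical reaction models for non-equilibrium phase transitions}, Z. Physik \textbf{253} (1972), 147--161.

\bibitem{Seidenberg} A.~Seidenberg, \emph{Derivations and integral closure}, Pacific J. Math. \textbf{16} (1966), 167--173.

\bibitem{Vasic} M.~Vasi\'c, C.~Chalk, A.~Luchsinger, S.~Khurshid, and D.~Soloveichik, \emph{Programming and training rate-independent chemical reaction networks}, Proc. Natl. Acad. Sci. USA \textbf{119} (2022), e2111552119.

\bibitem{Zariski} O.~Zariski, \emph{Analytical irreducibility of normal varieties}, Ann. of Math. \textbf{49} (1948), 352--361.

\end{thebibliography}

\end{document}
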